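# A Short Proof of the Efficiency of the One-Step Weighted Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

Agostinelli, Marazzi, and Yohai (2014) showed that the one-step weighted likelihood estimator is asymptotically normal and fully efficient under the model. We give a short proof based on one inequality for the weights. It assumes an $n^{1/2}$ consistent starting value, the usual conditions for maximum likelihood, a fixed bounded kernel with positive smoothed model densities, a residual adjustment function of the form $\delta+O(\delta^2)$, and one tail moment. Neither the weights nor the smoothed model are differentiated. For the generalized log-gamma family with a normal kernel and biweight Qτ starting values, we verify all the assumptions at every parameter value. A Cauchy example shows that the tail assumption cannot simply be omitted.

KEY WORDS: Hellinger distance; Pearson residuals; Quantile distance estimators; Weighted likelihood.

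## 1. INTRODUCTION

The generalized log-gamma distributions (Stacy 1962; Prentice 1974) form a location-scale-shape model for the logarithms of skewed positive data. Because outliers can ruin a maximum likelihood (ML) fit, Agostinelli, Marazzi, and Yohai (2014), hereafter AMY, proposed a procedure in two stages. A (weighted) Qτ estimator gives a robust starting value, and one Newton step on a weighted likelihood equation gives the final (1SWL) estimator. Their main result, Theorem 3 of their supplement, is that the 1SWL estimator has the same normal limit as the ML estimator.

The weights go back to Lindsay (1994) and Markatou, Basu, and Lindsay (1998), and the one-step version to Agostinelli and Markatou (1998). The established method in this area expands the weighted score, weights included, to second order in the parameter and proves a separate limit theorem for each of the three terms. It requires two derivatives of the weight function and of the model quantity entering the residual, with integrable bounds for several products. A recent version, for weights based on data depth, is Theorem 1 of Agostinelli et al. (2025). Another method uses uniform convergence of the residuals, in settings where small tail densities do not occur (Agostinelli, Greco, and Saraceno 2024).

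This article replaces those steps with one bound. Let $g$ be the smoothed true density. Outside an event of small probability, the expected weight lost by an observation at $y$ is at most
$$\min\{1,\;B/(n\,g(y))\}$$
for a constant $B$. Dominated convergence then removes the weights, leaving the textbook one-step argument (van der Vaart 1998, sec. 5.7).

Comparing densities through their square roots is an idea of Beran (1977), Lindsay (1994), and Basu and Lindsay (1994), and the Hellinger inequalities we use are standard. Our simplification is to apply the comparison also to the error caused by the starting value. On this scale that error is $O_p(n^{-1/2})$ *uniformly in* $y$, so it needs no assumptions of its own.

The AMY article states the theorem under regularity conditions that it does not list, and we did not have access to its supplement. We therefore prove the same conclusion, for general parametric models, under explicit conditions, without claiming a line-by-line comparison of hypotheses. For the log-gamma model we prove all of these conditions, including the rate of the starting value. No result of AMY is used.

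Section 2 recalls the model and Section 3 the starting values. Section 4 states the main theorem, Section 5 gives an example in which efficiency fails, and Section 6 concludes. The proofs are in the supplementary materials at the end of this article. **Section S1 is the entire proof of the main theorem.** The later sections check its hypotheses and treat the example.

## 2. THE GENERALIZED LOG-GAMMA MODEL

Put
$$V(u,\lambda)=u^2\int_0^1(1-t)e^{\lambda ut}\,dt .$$
This equals $(e^{\lambda u}-1-\lambda u)/\lambda^2$ for $\lambda\ne0$, and $u^2/2$ for $\lambda=0$. In Prentice's parameterization the generalized log-gamma density is $f_\theta(y)=\exp\{-\ell(y,\theta)\}$, where
$$\ell(y,\theta)=V(u,\lambda)+\kappa(\lambda)+\log\sigma,\qquad u=(y-\mu)/\sigma. \tag{1}$$
Here $\theta=(\mu,\sigma,\lambda)\in\mathbb R\times(0,\infty)\times\mathbb R$, and $\kappa(\lambda)$ is the normalizing constant.

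The theorems concern more general families $f_\theta$, with $\theta$ in an open set $\Theta\subset\mathbb R^p$. Throughout, $y_1,\dots,y_n$ are independent with density $f=f_{\theta_0}$, and $F_n$ is their empirical distribution function. We write $\ell=-\log f_\theta$, use $\nabla$ for derivatives in $\theta$, and set $\dot\ell(y)=\nabla\ell(y,\theta_0)$. Expectations are taken under $f$, and estimators are assumed measurable.

## 3. THE Qτ STARTING VALUES

### 3.1 Definitions

Let $\rho_1,\rho_2$ be bounded, continuous, even functions that vanish at $0$ and are nondecreasing on $[0,\infty)$. Assume that $\rho_2(x)>0$ for $x\neq0$, and fix $0<b<\sup\rho_1$. Tukey's biweight functions qualify. The M scale and the τ scale (Yohai and Zamar 1988) of $r\in\mathbb R^n$ are
$$s(r)=\inf\Big\{s>0:\frac1n\sum_j\rho_1(r_j/s)\le b\Big\},\qquad \tau^2(r)=\frac{s^2(r)}n\sum_j\rho_2\big(r_j/s(r)\big),$$
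with $\tau(r)=0$ when $s(r)=0$.

Let $Q(v,\theta)$ be the $v$-quantile of the distribution function $F_\theta$. Put $v_j=(j-0.5)/n$ and $r_j(\theta)=y_{(j)}-Q(v_j,\theta)$. The *Qτ estimator* $\tilde\theta_n$ minimizes the τ scale of the $r_j(\theta)$. The *weighted Qτ estimator* $\tilde\theta_n^w$ minimizes that of the $r_j(\theta)/\hat\sigma_j$, where
$$\hat\sigma_j=\sqrt{v_j(1-v_j)}\,\big/\,f_{\tilde\theta_n}\big(Q(v_j,\tilde\theta_n)\big).$$
We use only that each criterion is no larger at its estimator than at $\theta_0$.

### 3.2 Rate of Convergence

The following condition says that three quantiles determine the three parameters.

**Q.** We have $p=3$, the function $F_\theta(y)$ is continuously differentiable in $(y,\theta)$, and $f_\theta>0$. For all $0<t_1<t_2<t_3<1$, the map $T_t(\theta)=(Q(t_i,\theta))_{i\le3}$ is one-to-one on $\Theta$ and has a nonsingular Jacobian.

**Theorem 1.** *Assume Q, take $\rho_1,\rho_2,b$ as above, and let $\Delta_n=\sup_y|F_n(y)-F_{\theta_0}(y)|$. There are constants $C,d>0$ such that, for large $n$, $\Delta_n\le d$ implies*
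$$|\tilde\theta_n-\theta_0|+|\tilde\theta_n^w-\theta_0|\le C\Delta_n .$$
*Hence both estimators are strongly consistent and $n^{1/2}$ consistent.*

## 4. THE ONE-STEP WEIGHTED LIKELIHOOD ESTIMATOR

### 4.1 Definition

Let $k(y,t)$ be a kernel with fixed bandwidth. Define
$$f^*(y)=\frac1n\sum_i k(y,y_i),\qquad f^*_\theta(y)=\int k(y,t)f_\theta(t)\,dt,\qquad g=f^*_{\theta_0}.$$
Given a starting value $\theta_n^{(0)}$ and a residual adjustment function $A$, the Pearson residuals and the weights are
$$\delta_j=\frac{f^*(y_j)}{f^*_{\theta_n^{(0)}}(y_j)}-1,\qquad w_j=\min\Big\{1,\frac{[A(\delta_j)+1]^+}{\delta_j+1}\Big\}.$$
If $\delta_j=-1$, any value in $[0,1]$ may be used for $w_j$.

Let $z(y,\theta)=D(\theta)\nabla\ell(y,\theta)$, where $D$ is a continuously differentiable nonsingular matrix. This covers both the ordinary score and the version of AMY, in which $D=\mathrm{diag}(\sigma,\sigma,1)$. The *1SWL estimator* is
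$$\hat\theta_n=\theta_n^{(0)}-\Big(\sum_j w_j\nabla z(y_j,\theta_n^{(0)})\Big)^{-1}\sum_j w_j\,z(y_j,\theta_n^{(0)}). \tag{2}$$

### 4.2 Asymptotic Efficiency

We assume the following.

**C1.** On a ball around $\theta_0$, for each $y$ with $f(y)>0$, the function $\ell(y,\cdot)$ is twice continuously differentiable and $|\nabla^2\ell(y,\theta)|\le M(y)$, where $EM<\infty$. Also $E\dot\ell=0$, and $E\dot\ell\dot\ell^{\mathrm T}=E\nabla^2\ell(y,\theta_0)=I(\theta_0)$ is finite and nonsingular.

**C2.** We have $0\le k\le K<\infty$, $f_\theta^*>0$, and $A(\delta)=\delta+O(\delta^2)$ as $\delta\to0$.

**C3.** $E\big[\,|\dot\ell(y)|/\sqrt{g(y)}\,\big]<\infty$.

C1 is the classical condition for ML estimation. The requirement on $A$ holds for every twice differentiable $A$ with $A(0)=0$ and $A'(0)=1$. It thus holds for the negative exponential function $A(\delta)=2-(2+\delta)e^{-\delta}$ used by AMY.

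**Theorem 2 (main theorem).** *Assume C1–C3 and $\theta_n^{(0)}-\theta_0=O_p(n^{-1/2})$. Then the inverse in (2) exists with probability tending to one, and*
$$\sqrt n(\hat\theta_n-\theta_0)=-I(\theta_0)^{-1}\frac1{\sqrt n}\sum_j\dot\ell(y_j)+o_p(1)\ \xrightarrow{\ \mathcal L\ }\ N\big(0,I(\theta_0)^{-1}\big).$$

### 4.3 Application to the Log-Gamma Model

**Proposition 1.** *The family (1) satisfies Q, and it satisfies C1 at every $\theta_0$. If $k$ is nonnegative, bounded, and bounded away from zero on some strip $|y-t|\le d$, then $f^*_\theta>0$ and C3 holds.*

Theorems 1 and 2 and Proposition 1 give the result for the full procedure of AMY.

**Corollary 1.** *In the model (1), use a normal kernel with any fixed bandwidth, the negative exponential $A$, and a biweight Qτ or weighted Qτ starting value. Then $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{\mathcal L}N(0,I(\theta_0)^{-1})$ for every $\theta_0\in\mathbb R\times(0,\infty)\times\mathbb R$.*

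The hypotheses of Theorem 2 are preserved by smooth changes of coordinates. By the delta method, the corollary therefore also holds when the step is computed in the coordinate $\sigma^{1/2}$, as AMY suggest.

As we recall them, the conditions of Markatou et al. (1998) include $E[|\dot\ell|/g]<\infty$. This implies C3, because $g\le K$. The weaker form matters here, since the stronger one fails in Corollary 1 whenever $\lambda_0\ne0$. Indeed, $f$ is bounded by a multiple of $e^{u/\lambda_0}$ and is asymptotic to it as $\lambda_0u\to-\infty$. Hence $f/g$ stays away from zero in that tail, while $|\partial_\mu\ell|\to1/(\sigma_0|\lambda_0|)$.

## 5. EXAMPLE

Some restriction on the tails is needed. Take the Cauchy scale family $f_\sigma(y)=\sigma/\{\pi(\sigma^2+y^2)\}$ with $\sigma_0=1$. Use a normal kernel, the negative exponential $A$, and any $n^{1/2}$ consistent starting value, such as the median of the $|y_j|$. Conditions C1 and C2 hold, whereas the integral in C3 diverges logarithmically. Section S4 shows that
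$$\liminf_n P(\hat\sigma_n<1)>1/2,$$
so $\sqrt n(\hat\sigma_n-1)$ has no centered nondegenerate normal limit. The cause is that order $\sqrt n$ genuine observations are downweighted, all with scores of the same sign.

## 6. DISCUSSION

The proof of Theorem 2 uses two facts about the weights: they lie in $[0,1]$, and they differ from one by $O(\delta^2)$. It uses no smoothness of the kernel and no uniform convergence of the residuals. It applies unchanged to multivariate observations.

As in the definition of AMY, the bandwidth is fixed. We have not treated data-dependent bandwidths, the fully iterated estimator, or the breakdown properties.

## SUPPLEMENTARY MATERIALS

### S1. Proof of Theorem 2

**Lemma 1.** *Assume C1 and C2. Fix $L>0$ and let $\Omega_n=\{|\theta_n^{(0)}-\theta_0|\le L/\sqrt n\}$. There is a constant $B$ such that, for large $n$ and all $j$,*
$$E\big[(1-w_j)\mathbf 1_{\Omega_n}\mid y_j\big]\le\min\Big\{1,\frac B{n\,g(y_j)}\Big\}. \tag{3}$$

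*Proof.* Let $a$, $b$, $c$ be the square roots of $f^*(y_j)$, $f^*_{\theta_n^{(0)}}(y_j)$, $g(y_j)$. We will take $B\ge K$, so we may assume $nc^2\ge K$.

*The weight.* By C2 and $0\le w_j\le1$, we have $1-w_j\le C_0\delta_j^2$ for a constant $C_0\ge1$. Put $\varepsilon=(|a-c|+|b-c|)/c$. If $\varepsilon\le1/2$, then $|a/b-1|\le2\varepsilon$, so $|\delta_j|=|a^2/b^2-1|\le6\varepsilon$. Otherwise $1-w_j\le1\le4\varepsilon^2$. In both cases
$$1-w_j\le72\,C_0\,\frac{(a-c)^2+(b-c)^2}{c^2}. \tag{4}$$

*The sampling error.* Given $y_j$, the terms $k(y_j,y_i)$ with $i\ne j$ are independent, with mean $c^2$ and variance at most $Kc^2$. The term with $i=j$ is within $K$ of $c^2$. Hence
$$E[(a-c)^2\mid y_j]\le\frac{E[(a^2-c^2)^2\mid y_j]}{c^2}\le\frac{nKc^2+K^2}{n^2c^2}\le\frac{2K}n. \tag{5}$$

*The error of the starting value.* Note that $\sqrt{f_\theta^*(y)}$ is the norm of $\sqrt{f_\theta}$ in $L^2(k(y,t)\,dt)$. Apply in turn the triangle inequality, the bound $2(1-\sqrt x)\le-\log x$, and Taylor's formula with $E\dot\ell=0$. For all $y$ and all $\theta$ near $\theta_0$, this gives
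$$\Big(\sqrt{f^*_\theta(y)}-\sqrt{g(y)}\Big)^2\le K\!\int\!\big(\sqrt{f_\theta}-\sqrt f\big)^2=2K\,E\big[1-\sqrt{f_\theta/f}\,\big]\le K\,E\log\frac f{f_\theta}\le\frac{K\,EM}2|\theta-\theta_0|^2 .$$
Thus $(b-c)^2\le KL^2EM/(2n)$ on $\Omega_n$. Inserting this and (5) in (4) proves (3). ∎

*Removing the weights.* Let $\varphi\ge0$. The right side of (3) tends to zero and is at most $1$. After multiplication by $\sqrt n$ it still tends to zero and is at most $\sqrt{B/g(y_j)}$, since $\min(1,x)\le\sqrt x$. Multiply (3) by $\varphi(y_j)$, and apply dominated convergence and Markov's inequality. Because $\limsup P(\Omega_n^c)$ is arbitrarily small for large $L$, we obtain
$$\frac1n\sum_j(1-w_j)\varphi(y_j)=o_p(1)\qquad\text{if }E\varphi<\infty, \tag{6}$$
$$\frac1{\sqrt n}\sum_j(1-w_j)\varphi(y_j)=o_p(1)\qquad\text{if }E[\varphi/\sqrt g\,]<\infty. \tag{7}$$

*The Newton step.* Hold the weights fixed and put $S(\theta)=n^{-1}\sum_jw_jz(y_j,\theta)$. Then $\hat\theta_n=\theta_n^{(0)}-\nabla S(\theta_n^{(0)})^{-1}S(\theta_n^{(0)})$.

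By C1, near $\theta_0$ the matrix $\nabla z$ is continuous in $\theta$ and has an integrable bound. Its mean at $\theta_0$ is $G=D(\theta_0)I(\theta_0)$. Let $m_r(y)=\sup_{|\theta-\theta_0|\le r}|\nabla z(y,\theta)-\nabla z(y,\theta_0)|$. The law of large numbers and (6) give
$$\sup_{|\theta-\theta_0|\le r}|\nabla S(\theta)-G|\le Em_r+o_p(1),$$
and $Em_r\to0$ as $r\to0$ by dominated convergence.

Hence $\nabla S=G+o_p(1)$ uniformly on the segment from $\theta_0$ to $\theta_n^{(0)}$. Integrating along this segment gives $S(\theta_n^{(0)})=S(\theta_0)+G(\theta_n^{(0)}-\theta_0)+o_p(n^{-1/2})$, and so
$$\sqrt n(\hat\theta_n-\theta_0)=-\big(G^{-1}+o_p(1)\big)\sqrt n\,S(\theta_0)+o_p(1). \tag{8}$$
Finally, C3 and (7) give $\sqrt n\,S(\theta_0)=D(\theta_0)\,n^{-1/2}\sum_j\dot\ell(y_j)+o_p(1)$. The central limit theorem completes the proof. ∎

### S2. Proof of Proposition 1

Below, $P$ denotes a polynomial and $C,c$ positive constants, all of which may change from line to line. They are locally uniform in $\theta$.

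*Smoothness.* The function $V$ is smooth and convex in $u$, with $V(0,\lambda)=0$ and $V(\pm1,\lambda)>0$. Hence $V\ge c(|u|-1)$. Its definition also gives
$$0\le V\le u^2\max(1,e^{\lambda u}),\qquad|\partial_\lambda^mV|\le|u|^mV,\qquad V_u=u+\lambda V .$$
So every partial derivative of $V$ is bounded by $P(|u|)(1+V)$, and every partial derivative of $e^{-V}$ by $Ce^{-c|u|}$.

We may therefore differentiate under the integral sign. This shows that $\kappa$ and $F_\theta(y)$ are smooth, that the two identities in C1 hold with $I$ finite, and that
$$\nabla F_\theta(y)=-\int_{-\infty}^yf_\theta(t)\,\nabla\ell(t,\theta)\,dt\ \longrightarrow\ 0\qquad\text{as }y\to\pm\infty. \tag{9}$$

Let $u_0=(y-\mu_0)/\sigma_0$ and $V_0=V(u_0,\lambda_0)$, and fix $\varepsilon>0$. For $\theta$ close enough to $\theta_0$ we have $|u|\le2(1+|u_0|)$ and $\lambda u\le\lambda_0u_0+\varepsilon(1+|u_0|)$ for all $y$. Since $e^{\lambda_0u_0}=1+\lambda_0u_0+\lambda_0^2V_0$, it follows that
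$$|\nabla^2\ell(y,\theta)|\le P(|u_0|)\,e^{\varepsilon|u_0|}(1+V_0).$$
For small $\varepsilon$ this is integrable against $f\propto e^{-V_0}$, and it serves as $M$.

*Zeros of the score.* We claim that, for $\beta\ne0$, the function $y\mapsto\beta^{\mathrm T}\nabla\ell(y,\theta)$ has at most three zeros. This is the classical zero count for exponential polynomials (Karlin and Studden 1966).

By (1), the function is a constant plus a nontrivial combination of $V_u$, $uV_u$, and $V_\lambda$. For $\lambda=0$ these are $u$, $u^2$, and $u^3/6$, and the claim is clear. For $\lambda\ne0$ and $x=\lambda u$, they are nonzero multiples of
$$e^x-1,\qquad x(e^x-1),\qquad(x-2)e^x+x+2 .$$
These vanish at $0$ to orders $1$, $2$, and $3$. So our function is not identically zero, and it has the form $a_0+a_1x+(a_2+a_3x)e^x$. Either it is affine, or its second derivative has at most one zero. Rolle's theorem proves the claim.

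In particular $\beta^{\mathrm T}I(\theta_0)\beta=E(\beta^{\mathrm T}\dot\ell)^2>0$, which completes C1.

*Condition Q.* We have $\nabla Q(v,\theta)=-\nabla F_\theta(y)/f_\theta(y)$ at $y=Q(v,\theta)$. If the Jacobian of $T_t$ annihilated some $\beta\ne0$, then $\beta^{\mathrm T}\nabla F_\theta$ would vanish at three points and at $\pm\infty$. By (9) and Rolle's theorem, $\beta^{\mathrm T}\nabla\ell$ would have four zeros. So the Jacobian is nonsingular.

Write $T_t=(q_1,q_2,q_3)$. The ratio $R=(q_3-q_1)/(q_2-q_1)$ has nonzero gradient in $q$, and hence in $\theta$. It depends on $\lambda$ alone, so $R'(\lambda)$ never vanishes and $R$ is strictly monotone. Thus $T_t(\theta)$ determines $\lambda$, and then $\sigma$ and $\mu$.

*Condition C3.* Positivity of $f_\theta^*$ is immediate. The density $f$ is unimodal with mode $\mu_0$. If $|y-\mu_0|\ge d$, then $f\ge f(y)$ on the interval of length $d$ running from $y$ toward $\mu_0$, so $g(y)\ge cf(y)$. The same bound holds for $|y-\mu_0|\le d$, because $f$ is positive and continuous. Therefore
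$$E\big[|\dot\ell|/\sqrt g\,\big]\le C\int|\dot\ell|\sqrt f\,dy\le\int P(|u_0|)(1+V_0)e^{-V_0/2}\,du_0<\infty.\qquad∎$$

### S3. Proof of Theorem 1

*The τ scale.* Choose $0<x_1<x_2$ and $0<\alpha<1/2$ such that
$$\rho_1(x_1)+\alpha\sup\rho_1<b<(1-2\alpha)\rho_1(x_2).$$
For every $r$, with $s=s(r)$, the following hold.

1. More than $\alpha n$ indices satisfy $|r_j|\ge x_1s$. This is trivial if $s=0$. If $s>0$, the average of $\rho_1(r_j/s)$ equals $b$, and failure would make it smaller.
2. More than $2\alpha n$ indices satisfy $|r_j|\le x_2s$. Otherwise the average of $\rho_1(r_j/s')$ would exceed $b$ for $s'$ slightly larger than $s$.

By the first fact, $\alpha\rho_2(x_1)s^2\le\tau^2\le s^2\sup\rho_2$. Such a comparison of the two scales goes back to Yohai and Zamar (1988).

Call $j$ *central* if $v_j\in[\alpha/3,1-\alpha/3]$. For large $n$, fewer than $\alpha n$ indices are not central, so the first fact gives $x_1s(r)\le\max_{\text{central}}|r_j|$. Together with the second fact, this yields
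$$\tau(r')\le\tau(r)\ \Longrightarrow\ |r_j'|\le C\max_{i\ \text{central}}|r_i|\ \text{ for more than }\alpha n\text{ central }j. \tag{10}$$

*Three quantiles.* We have $|F_{\theta_0}(y_{(j)})-v_j|\le\Delta_n$, and $Q(\cdot,\theta_0)$ is Lipschitz on $[\alpha/6,1-\alpha/6]$. If $\Delta_n\le\alpha/6$, then $|r_j(\theta_0)|\le C\Delta_n$ for every central $j$.

By (10), more than $\alpha n$ central indices satisfy $|Q(v_j,\tilde\theta_n)-Q(v_j,\theta_0)|\le C\Delta_n$. Take the first, a middle, and the last of these. For large $n$ their levels form a triple $t$ with
$$|T_t(\tilde\theta_n)-T_t(\theta_0)|\le C\Delta_n .$$
This triple lies in the compact set $U$ of increasing triples in $[\alpha/3,1-\alpha/3]$ with gaps at least $\alpha/3$.

By Q and the inverse function theorem, $\Phi(t,\theta)=(t,T_t(\theta))$ is a $C^1$ diffeomorphism onto an open set. Its inverse has bounded derivative on some $\eta$-neighborhood of the compact set $\Phi(U\times\{\theta_0\})$. For small $\Delta_n$, the segment from $\Phi(t,\theta_0)$ to $\Phi(t,\tilde\theta_n)$ lies in this neighborhood. Hence $|\tilde\theta_n-\theta_0|\le C\Delta_n$.

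*The weighted estimator.* For small $\Delta_n$, we now know that $\tilde\theta_n$ lies in a fixed closed ball inside $\Theta$. The central $\hat\sigma_j$ then lie between two positive constants. Applying (10) to the weighted residuals and repeating the argument gives the same bound for $\tilde\theta_n^w$.

The last assertion follows because $\Delta_n\to0$ almost surely and $\sqrt n\Delta_n=O_p(1)$, by the theorems of Glivenko–Cantelli and Kolmogorov. ∎

### S4. Details of the Example

Take $D=1$. Here $\dot\ell(y)=(1-y^2)/(1+y^2)$ and $I=1/2$. Since (8) does not use C3,
$$\sqrt n(\hat\sigma_n-1)=-(2+o_p(1))(Z_n+R_n)+o_p(1),$$
where $Z_n=n^{-1/2}\sum_j\dot\ell(y_j)$ and $R_n=-n^{-1/2}\sum_j(1-w_j)\dot\ell(y_j)$.

By (7), the observations with $|y_j|\le2$ contribute $o_p(1)$ to $R_n$. All the others have $\dot\ell(y_j)\le-3/5$.

Splitting the convolution at $|t|=|y|/2$ gives $f^*_\sigma(y)\le C/y^2$ for $\sigma\in[1/2,2]$. Also $f^*(y_j)\ge K/n$, where $K=k(y,y)$. Put $c=2\sqrt{C/K}$. When the starting value is in $[1/2,2]$, every observation with $|y_j|\ge c\sqrt n$ has $\delta_j+1\ge4$. Since $A\le2$, it has $w_j\le3/4$.

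The number of such observations is binomial, and its ratio to $\sqrt n$ tends in probability to $2/(\pi c)$. Thus, for some $\beta>0$, we have $R_n\ge\beta$ with probability tending to one. Since $Z_n\xrightarrow{\mathcal L}N(0,1/2)$,
$$\liminf_nP(\hat\sigma_n<1)\ge P\{N(0,1/2)>-\beta\}>1/2.\qquad∎$$
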